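\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\e}{\mathrm e}

\title{Collecting the value of a finite stochastic game\\ before a deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a discounted zero-sum stochastic game, a stationary strategy secures the value, but the opponent has some control over when it is paid. We determine the worst possible delay, as the discount rate vanishes, for finite games with nonnegative payoffs whose limit value takes at most $L$ positive values. It follows that in the $n$-stage game, as $n\to\infty$, a stationary strategy of the maximizer secures the fraction $1/T_L$ of the value, and we show that this constant is best possible. Here $T_L=1,\frac32,\frac{47}{24},\frac{2761}{1152},\dots$ are the exponents of the multiple-choice secretary problem, and $\e T_L=L+\frac32\ln L+O(1)$. If the opponent is stationary too and at most $L$ states have positive value, the best constant is $(L!)^{-1/L}$. For the minimizer, the best factor valid for all numbers of states is $\e$.
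\end{abstract}

\section{Introduction}
Let $(Q_\la)_\la$ be a family of stochastic matrices on a finite set, each entry of which is either zero or equivalent to a monomial as $\la\to0$. Jaffuel and Oliu-Barton~\cite{JOB} describe the position of the chain at \emph{time} $t$, that is, at stage $\lfloor t/\la\rfloor$. After averaging out periodicity, it converges to $P_t=\mu\e^{At}M$, where $A$ generates a Markov process on finitely many classes of states. For a reward vector $r$, the limit discounted payoff is $\int_0^\infty \e^{-t}P_tr\,dt$. Very different streams $t\mapsto P_tr$ can have the same integral.

\begin{example}\label{bm}
In the Big Match~\cite{BF}, whose value is $1/2$, the optimal stationary strategy of player~1 stops the game at an asymptotically exponential time. The expected payoff at time $t$ tends to $1/2$ if player~2 mixes his two actions equally. It tends to $\e^{-t}$ or to $1-\e^{-t}$ if he uses only one of them. All three streams have discounted mean $1/2$.
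\end{example}

\begin{example}
Let $Q_\la(k,k+1)=1-Q_\la(k,k)=\ep\la$ for $1\le k<L$. Let $L$ be absorbing with reward $\ep^{1-L}$, and let the other rewards be $0$. From state $1$, the stream $P_tr$ tends to $t^{L-1}/(L-1)!$ as $\ep\to0$. This stream has discounted mean $1$, most of which is earned around time $L$.
\end{example}

We ask how long an opponent can postpone the payoff against an optimal strategy. The answer also tells how much is lost by using a stationary strategy in a game with a deadline.

\subsection{From occupation measures to deadlines}
A stochastic game~\cite{Sh} has finite sets $\Om$, $I$, $J$ of states and actions, a transition function $q$ and a payoff function $g$. At stage $m$ the players know the past and the state $\om_m$, and they choose $i_m$ and $j_m$ simultaneously. Player~2 pays $g_m=g(\om_m,i_m,j_m)$ to player~1, and $\om_{m+1}$ has law $q(\cdot\,|\,\om_m,i_m,j_m)$. We compare payoffs by their ratio, so the following is assumed throughout.

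\medskip
\noindent\textbf{Assumption 1:} $g\ge0$.
\medskip

General strategies are denoted by $\sigma,\tau$, and stationary ones by $x,y$. Set
\[
\ga_\la(\om,\sigma,\tau):=\EE^\om_{\sigma,\tau}\sum_{m\ge1}\la(1-\la)^{m-1}g_m,
\qquad
\ga_n(\om,\sigma,\tau):=\EE^\om_{\sigma,\tau}\,\frac1n\sum_{m=1}^ng_m .
\]
The corresponding values $v_\la$ and $v_n$ have a common limit $v\in\mathbb R_+^\Om$~\cite{BK}.

\begin{definition}
The \emph{levels} of the game are the distinct positive numbers among the $v(\om)$, $\om\in\Om$. A family $(x_\la)_\la$ of stationary strategies is \emph{asymptotically optimal} if $\inf_\tau\ga_\la(\om,x_\la,\tau)\to v(\om)$ for all $\om$, as $\la\to0$.
\end{definition}

Such families exist by~\cite{Sh}. We need no regularity in $\la$.

When both players are optimal in the discounted game, the payoff accumulates at the constant rate $v$. This was conjectured by Sorin, Venel and Vigeral~\cite{SVV} and proved by Catoni, Oliu-Barton and Ziliotto~\cite{COZ}, who point out that it is a joint property of the two strategies. Absorbing games are treated in~\cite{SV}. In the $n$-stage game, Ragel and Ziliotto~\cite{RZ} obtain a constant payoff with strategies that update the discount rate as the deadline approaches. Here only one player is optimal, and he makes no update. We study
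\[
\alpha_n(\om):=\sup_x\inf_\tau\ga_n(\om,x,\tau),
\qquad
\alpha^{\rm st}_n(\om):=\sup_x\inf_y\ga_n(\om,x,y).
\]
The stationary strategy $x$ may depend on $n$. The game is fixed while $n\to\infty$.

For one decision maker, multiplicative comparisons between stationary and general policies that are uniform in the horizon appear in~\cite{LWY,ZJD}, where the discounted problem is also used as a proxy. In our regime a single decision maker loses nothing~\cite{Bl}, so the loss below is due to the opponent. Stationary opponents are studied in~\cite{GV} for a different criterion. We know of no earlier sharp bound for $\alpha_n$ or $\alpha_n^{\rm st}$ over a general class of games.

\subsection{Main results}
For $t\ge0$ and $j\ge1$, define
\begin{equation}\label{w}
w_0(t):=1,\qquad W_j(t):=\int_0^tw_{j-1}(s)\,ds,\qquad w_j(t):=\min\{1,W_j(t)\}.
\end{equation}
Let $T_j$ be the solution of $W_j(T_j)=1$, and let $S_j:=(j!)^{1/j}$. For $j\geq0$, let $F_j(t):=1-\e^{-t}\sum_{0\le i<j}t^i/i!$ be the Erlang distribution function.

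\begin{theorem}\label{delay}
Consider a game with nonnegative payoffs and at most $L$ levels, and let $(x_\la)_\la$ be asymptotically optimal. For all $\om\in\Om$ and $t>0$:
\begin{align}
\liminf_{\la\to0}\ \inf_\tau\ \EE^\om_{x_\la,\tau}\sum_{m\le t/\la}\la\,g_m&\ \ge\ w_L(t)\,v(\om),\label{d1}\\
\liminf_{\la\to0}\ \inf_\tau\ \EE^\om_{x_\la,\tau}\sum_{m\le t/\la}\la(1-\la)^{m-1}g_m&\ \ge\ F_L(t)\,v(\om).\label{d2}
\end{align}
For each $L\ge2$ and $t>0$, both constants are best possible, even for games with $L+1$ states and exactly optimal $x_\la$.
\end{theorem}

Thus the undiscounted receipts reach the value by time $T_L$, whatever the opponent does. The next result shows that, in the worst case, no other stationary strategy copes better with a deadline.

\begin{theorem}\label{main}
Consider games with nonnegative payoffs, and let $L\ge1$.
\begin{itemize}
\item[$(i)$] If there are at most $L$ levels, then $\liminf_n\alpha_n\ge v/T_L$. Any asymptotically optimal family secures this amount with $\la=T_L/n$.
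\item[$(ii)$] If at most $L$ states have positive value, then $\liminf_n\alpha^{\rm st}_n\ge v/S_L$. Any asymptotically optimal family secures this amount with $\la=S_L/n$.
\item[$(iii)$] For every $\ep>0$ there is a game with $L+1$ states, $L$ of which have positive value, and a state $\om$ with $v(\om)=1$, such that
\[
\limsup_n\alpha_n(\om)\le 1/T_L+\ep,\qquad \limsup_n\alpha^{\rm st}_n(\om)\le1/S_L+\ep .
\]
\end{itemize}
\end{theorem}

These fractions tend to $0$ as $L$ grows. The loss of player~2, in contrast, stays bounded.

\begin{theorem}\label{min}
In every game with nonnegative payoffs,
\[
\limsup_n\ \inf_y\sup_\sigma\ga_n(\om,\sigma,y)\le\e\,v(\om).
\]
For every $c<\e$ there is such a game, with a number of states depending on $c$, and a state $\om$ with $v(\om)=1$, such that $\liminf_n\inf_y\sup_x\ga_n(\om,x,y)\ge c$.
\end{theorem}

Finally, we compute the constants.

\begin{theorem}\label{const}
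The $T_L$ are rational, and they are determined by
\begin{equation}\label{rec}
T_L=1+\sum_{j=1}^{L-1}\frac{(-T_j)^{L+1-j}}{(L+1-j)!}.
\end{equation}
There is a constant $C>0$ such that, as $L\to\infty$,
\[
\e T_L=L+\tfrac32\ln L+\ln(\sqrt{2\pi}/C)+o(1).
\]
\end{theorem}

Stirling's formula gives $\e S_L=L+\frac12\ln L+\ln\sqrt{2\pi}+o(1)$. Giving the opponent a clock therefore changes the coefficient $\frac12$ into $\frac32$.

The numbers $T_L$ are not new: $\e^{-T_L}$ is the $L$-th threshold of Gilbert and Mosteller~\cite{GM} in the secretary problem with several choices (see~\cite{MA} and Remark~\ref{secr}). The coefficient $\frac32$ is the Bramson correction of Fisher--KPP fronts. Indeed, \eqref{w} is a close relative of the lattice front solved by Brunet and Derrida~\cite{BD}, whose generating function method we borrow.

Section~\ref{special} treats stationary opponents and the extremal games. Section~\ref{general} treats general opponents and completes the proofs.

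\subsection{Notation}
Given an asymptotically optimal family, put
\[
\underline v_\la(\om):=\inf_\tau\ga_\la(\om,x_\la,\tau),\qquad \eta:=\|\underline v_\la-v\|_\infty+\la .
\]
Then $\eta\to0$ with $\la$. Against $x_\la$, player~2 faces a discounted decision problem. Its Bellman equation gives, for every $\tau$,
\begin{equation}\label{bell}
\underline v_\la(\om_m)\le\EE_m\big[\la g_m+(1-\la)\underline v_\la(\om_{m+1})\big],
\end{equation}
where $\EE_m$ is the expectation given the play up to and including $\om_m$.

Some facts follow from \eqref{w} by induction. Each $w_j$ is nondecreasing, $1$-Lipschitz and positive on $(0,\infty)$, and $w_j\le w_{j-1}$. Each $W_j$ is convex and $W_j(t)\le t^j/j!$. Hence, with $T_0:=0$,
\begin{equation}\label{basic}
T_{j-1}\le T_j\le T_{j-1}+1,\qquad T_j\ge S_j\ge j/\e .
\end{equation}

\section{Two special cases}\label{special}

\subsection{Stationary opponents}
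We use the steepest increase property of phase-type densities, conjectured by O'Cinneide~\cite{OC} and proved by Yao~\cite{Yao} (see also~\cite{HHHT}). \emph{If $\psi$ is the density of the absorption time of a continuous-time Markov chain with at most $L$ transient states, then $\psi(s)/s^{L-1}$ is nonincreasing on $(0,\infty)$.}

\begin{lemma}\label{ph}
Let $A$ be a square matrix of size at most $L$, with nonnegative off-diagonal entries and nonpositive row sums. For every vector $r\ge0$,
\[
(\Id-A)^{-1}r\le\int_0^{S_L}\e^{As}r\,ds .
\]
\end{lemma}

\begin{proof}
By continuity, we may assume that $r>0$ and that the row sums are negative. Let $D$ be the diagonal matrix with diagonal $-A^{-1}r>0$, and let $B:=D^{-1}AD$. Then $-B\mathbf 1=D^{-1}r>0$, so $B$ generates a chain with absorption. Moreover $\e^{As}r=D\e^{Bs}(-B\mathbf1)$. Each coordinate $\psi(s)$ of $\e^{As}r$ is therefore a multiple of an absorption density.

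The function $k(s):=\mathbf 1_{\{s\le S_L\}}-\e^{-s}$ is nonnegative before $S_L$ and negative afterwards. As $\psi(s)/s^{L-1}$ is nonincreasing,
\[
\int_0^\infty k\psi\ \ge\ \frac{\psi(S_L)}{S_L^{L-1}}\int_0^\infty k(s)s^{L-1}ds
=\frac{\psi(S_L)}{S_L^{L-1}}\Big(\frac{S_L^L}{L}-(L-1)!\Big)=0 .
\]
This is the claim, because $(\Id-A)^{-1}=\int_0^\infty\e^{-s}\e^{As}ds$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}$(ii)$]
Let $\la=S_L/n$ and $h=\la/(1-\la)$. Let $Q$ and $r$ be the transition matrix and the payoff vector induced by $x_\la$ and a stationary $y$. The function $f:=(\underline v_\la-\eta)^+$ vanishes outside $\Om_+:=\{v>0\}$, and $f\ge v-2\eta$. By \eqref{bell} and $r\ge0$,
\[
f\le\la r+(1-\la)Qf .
\]
Let $A$ be the restriction of $(Q-\Id)/h$ to $\Om_+$. On $\Om_+$ the last inequality reads $(\Id-A)f\le r$, so $f\le(\Id-A)^{-1}r$. Apply Lemma~\ref{ph}. Restricting a chain to $\Om_+$ only discards nonnegative rewards, and $S_L/h\le n$. Hence, for a Poisson variable $Z$ with mean $n$,
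\[
f\le h\int_0^n\e^{s(Q-\Id)}r\,ds=h\sum_{m\ge0}\PP(Z>m)Q^mr
\le h\sum_{m=0}^{n-1}Q^mr+h\|g\|_\infty\EE(Z-n)^+ .
\]
Thus $v-2\eta\le hn\big(\ga_n(\cdot,x_\la,y)+\|g\|_\infty/\sqrt n\big)$ for every $y$, and $hn\to S_L$.
\end{proof}

\subsection{Ladder games}\label{lad}
\begin{definition}
Let $L\ge2$ and $\rho\ge2$. Put $z_0:=0$ and $z_k:=\rho^{k-1}$ for $k\ge1$. The \emph{ladder} has states $0,\dots,L$. The states $0$ and $L$ are absorbing, with payoffs $0$ and $z_L$. In a state $1\le k<L$, player~1 either \emph{calls} or \emph{passes}, and player~2 has four actions:
\begin{center}\upshape
\begin{tabular}{lcl}
action & payoff & next state\\\hline
pay & $z_k$ & $k$\\
bet & $z_k$ & $k+1$ with probability $1/\rho$, otherwise $0$\\
wait & $0$ & after a call, $k+1$ with probability $(\rho-1)^{-2}$; otherwise $k$\\
settle & $\rho z_k$ & $0$ after a call, $k$ after a pass
\end{tabular}
\end{center}
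\end{definition}

For a stationary strategy, write the probability of a call in state $k$ as $(\rho-1)\kappa_k$. For each of the four actions, the expected increment of $z_{\om_m}$ is then $\kappa_k(z_k-g_m)$. If $\la\le1/\rho$, one can take $\kappa_k=\la/(1-\la)$ for all $k$. This strategy $x_\la$ satisfies
\[
\EE_m\big[\la g_m+(1-\la)z_{\om_{m+1}}\big]=z_{\om_m}
\]
against every opponent, so it yields exactly $z_k$ from state $k$. Paying forever also yields exactly $z_k$. Therefore $v_\la(k)=v(k)=z_k$, and $x_\la$ is optimal. The value is the same if the roles of the players are exchanged.

\begin{proposition}\label{up}
Let $x$ be any stationary strategy in the ladder, started at state $1$. Put $\beta:=\rho/(\rho-1)$, $h:=\beta\max_k\kappa_k$ and $s:=nh$.
\begin{itemize}
\item[$(i)$] If player~2 always waits, then $\EE g_m\le\binom{m-1}{L-1}h^{L-1}$ and $\ga_n\le s^{L-1}/L!$.
\item[$(ii)$] If $h>0$, some stationary reply gives $\ga_n\le\beta^2/s+L/n$.
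\item[$(iii)$] If $h>0$, some reply gives $\ga_n\le W_L(s)/s$.
\end{itemize}
\end{proposition}

\begin{proof}
$(i)$ When player~2 waits, the state goes up with probability $\kappa_k/(\rho-1)\le h/\rho$. Hence $\PP(\om_m=L)\le\binom{m-1}{L-1}(h/\rho)^{L-1}$. The payoff is $\rho^{L-1}$ in state $L$ and $0$ elsewhere. Summing over $m\le n$ gives $n\ga_n\le\binom nLh^{L-1}$.

$(ii)$ Choose $k$ with $\kappa_k$ maximal. Player~2 bets below $k$ and settles at $k$. Each of the first $k-1$ stages has expected payoff $1$. The state $k$ is reached with probability $1/z_k$, and is then occupied for $1/((\rho-1)\kappa_k)$ stages on average. The expected total payoff is at most $L+\beta/\kappa_k=L+\beta^2/h$.

$(iii)$ Let $a_j(m)$ be the least expected total payoff against $x$ in $m$ stages from the state $k=L+1-j$, divided by $z_k$. Then $a_1(m)=m$ and $a_j(0)=0$. For $j\ge2$, player~2 may begin by paying or by waiting, so
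\[
a_j(m+1)\le a_j(m)+\min\{1,\,h\,a_{j-1}(m)\}.
\]
We show by induction on $j$ that $ha_j(m)\le W_j(hm)$ for all $m$. This is an equality for $j=1$. If it holds for $j-1$, then
\[
ha_j(m+1)-ha_j(m)\le h\,w_{j-1}(hm)\le W_j(hm+h)-W_j(hm),
\]
and we sum over $m$. Finally, take $j=L$ and $m=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}$(iii)$]
For $L=1$, take two absorbing states with payoffs $0$ and $1$. For $L\ge2$, take a ladder. If $h=0$, waiting gives $0$. If $0<s\le T_L$, convexity gives $W_L(s)/s\le1/T_L$, and we use Proposition~\ref{up}$(iii)$. If $s>T_L$, we use $(ii)$. For stationary replies, use $(i)$ when $s\le S_L$ and $(ii)$ otherwise. We obtain, for all $n$,
\begin{equation}\label{ladder}
\alpha_n(1)\le\frac{\beta^2}{T_L}+\frac Ln,\qquad \alpha_n^{\rm st}(1)\le\frac{\beta^2}{S_L}+\frac Ln .
\end{equation}
It remains to take $\rho$ large.
\end{proof}

\section{The general case}\label{general}

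\subsection{The levels of the value}
Against a general opponent the state is no longer a homogeneous Markov chain, and the number of states may be much larger than $L$. We follow instead the value of the current state, through a convex function with one kink at each level. Its slopes are given by the following system.

\begin{proposition}\label{ver}
Let the game have at most $L$ levels, and let $(x_\la)_\la$ be asymptotically optimal. Let $u_0\ge u_1\ge\dots\ge u_L\ge0$ be Lipschitz functions on $[0,t]$ such that
\[
u_j(t)=0\quad\text{and}\quad -u_j'\le u_{j-1}\ \text{ a.e.}\qquad(1\le j\le L).
\]
Then, for every $\om$,
\[
\liminf_{\la\to0}\ \inf_\tau\ \EE^\om_{x_\la,\tau}\sum_{m\le t/\la}\la\,u_0(\la m)\,g_m\ \ge\ u_L(0)\,v(\om).
\]
\end{proposition}

\begin{proof}
Choose $0<z_1<\dots<z_L$ that include all the levels. For $z\ge0$ and $s\in[0,t]$, set
\[
N(z):=\#\{k: z_k>z\},\qquad U(z,s):=\int_0^zu_{N(\xi)}(s)\,d\xi .
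\]
The function $N$ is nonincreasing and right-continuous. Hence $U(\cdot,s)$ is convex, with right derivative $u_{N(z)}(s)$ at $z$. The function $U$ is Lipschitz on bounded sets, and
\begin{equation}\label{ends}
U(z,0)\ge z\,u_L(0)\ \text{ for all }z,\qquad U(z,t)=0\ \text{ for }z\le z_L .
\end{equation}

Let $f:=\underline v_\la+\eta$, so that $v\le f\le v+2\eta$. Fix $\tau$ and a stage $m\le t/\la$. Write $s:=\la m$ and $z:=v(\om_m)$. The implied constants below depend only on the game, on $t$ and on the $u_j$.

\begin{claim}\label{c1}
$U(f(\om_m),s-\la)\le U(f(\om_m),s)+\la z\,u_{N(z)}(s)+O(\la\eta)$.
\end{claim}
If $0\le\xi<z$, then $z$ is a level, so $N(\xi)\ge N(z)+1$. Therefore $-u'_{N(\xi)}\le u_{N(\xi)-1}\le u_{N(z)}$, and
\[
u_{N(\xi)}(s-\la)-u_{N(\xi)}(s)\le\la\,u_{N(z)}(s)+O(\la^2).
\]
Integrate over $\xi\in[0,z)$, and recall that $\la\le\eta$. The interval $[z,f(\om_m)]$ has length at most $2\eta$, so it contributes $O(\la\eta)$.

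\begin{claim}\label{c2}
$\EE_mU(f(\om_{m+1}),s)\ge U(f(\om_m),s)+\la z\,u_{N(z)}(s)-\la u_0(s)\EE_mg_m-O(\la\eta)$.
\end{claim}
By \eqref{bell},
\[
\EE_mf(\om_{m+1})-f(\om_m)\ge\frac{\la}{1-\la}\big(\underline v_\la(\om_m)-\EE_mg_m\big)=\la(z-\EE_mg_m)+O(\la\eta).
\]
Let $p$ be the right derivative of $U(\cdot,s)$ at $f(\om_m)$. As $f(\om_m)\ge z$, we have $u_{N(z)}(s)\le p\le u_0(s)$. Convexity gives
\[
\EE_mU(f(\om_{m+1}),s)\ge U(f(\om_m),s)+\la p\,(z-\EE_mg_m)-O(\la\eta).
\]
The claim follows because $z\ge0$ and $g_m\ge0$.

\medskip
Together, Claims~\ref{c1} and~\ref{c2} give
\[
\la u_0(\la m)\,\EE g_m\ge\EE\, U(f(\om_m),\la(m-1))-\EE\, U(f(\om_{m+1}),\la m)-O(\la\eta).
\]
Sum over $m\le n:=\lfloor t/\la\rfloor$. By \eqref{ends}, $U(f(\om_1),0)\ge u_L(0)v(\om_1)$ and $U(f(\om_{n+1}),\la n)=O(\eta)$. The errors add up to $O(\eta)$, uniformly in $\tau$.
\end{proof}

\subsection{Proof of Theorems~\ref{delay} and~\ref{main}}
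For \eqref{d1}, apply Proposition~\ref{ver} with $u_j(s)=w_j(t-s)$. For \eqref{d2}, take $u_j(s)=\e^{-s}F_j(t-s)$. Since $F_j'=F_{j-1}-F_j$, we have $-u_j'=u_{j-1}$. Also, $u_0(\la m)=(1-\la)^{m-1}+O(\la)$ for $m\le t/\la$.

To see that the constants are best possible, take the optimal strategy $x_\la$ of Section~\ref{lad} and $n=\lfloor t/\la\rfloor$. In Proposition~\ref{up} we then have $h=\beta\la/(1-\la)$ and $s\to\beta t$. By $(ii)$ and $(iii)$, the left side of \eqref{d1} is at most $\min\{\beta,W_L(\beta t)/\beta\}$. By $(i)$, the left side of \eqref{d2} is at most
\[
\int_0^t\e^{-\xi}\frac{(\beta\xi)^{L-1}}{(L-1)!}\,d\xi=\beta^{L-1}F_L(t).
\]
Letting $\rho\to\infty$ completes the proof of Theorem~\ref{delay}.

Theorem~\ref{main}$(i)$ is \eqref{d1} with $t=T_L$ and $\la=T_L/n$. Its other parts were proved in Section~\ref{special}. \qed

\medskip
The extremal games have payoffs of very different sizes. If one bounds the payoffs instead of the number of levels, the loss is logarithmic.

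\begin{corollary}
For $0<\ep\le1/2$, let $\phi(\ep)$ be the infimum of $\liminf_n\alpha_n(\om)$ over all finite games with payoffs in $[0,1]$ and all states with $v(\om)=\ep$. Then
\[
\frac{\ep}{2\ln(2/\ep)}\le\phi(\ep)\le\frac{4\e\,\ep}{\log_2(1/\ep)} .
\]
\end{corollary}

\begin{proof}
For $\la=K/n$, one has $\ga_\la\le K\ga_n+\e^{-K}$. The choice $K=\ln(2/\ep)$ gives the lower bound. For the upper bound, take the ladder with $\rho=2$ and $L=1+\lfloor\log_2(1/\ep)\rfloor$, multiply its payoffs by $\ep$, and use \eqref{ladder} and \eqref{basic}.
\end{proof}

\subsection{Exchanging the players: proof of Theorem~\ref{min}}
The upper bound is the usual comparison of weights. For $\la=1/n$ and $m\le n$, one has $(1-\la)^{m-1}\ge1/\e$. Hence a stationary $\la$-optimal strategy $y$ satisfies $\ga_n(\om,\sigma,y)\le\e\,v_\la(\om)$ for all $\sigma$.

For the lower bound, fix $c<\e$. Choose $\ep\in(0,1/4)$, and then an integer $N\ge2$, such that
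\begin{equation}\label{choice}
\frac{1-2\ep}{1+\ep}\Big(\frac N{N-1}\Big)^{N-1}\Big(1-\frac1{N\ep^2}\Big)>c .
\end{equation}
Choose $L$ so that among any $L-1$ numbers of $[\frac13,12]$, some $N+1$ lie in an interval $[K,(1+\ep)K]$ with $K\in[\frac13,12]$. Consider the ladder with the roles exchanged: player~2 calls or passes, and player~1 has the four actions. The initial state is $1$, whose value is $1$.

Fix a stationary strategy of player~2 and put $K_k:=n\kappa_k$. Below, $o(1)$ vanishes when $n\to\infty$ and then $\rho\to\infty$, uniformly in this strategy. We describe a stationary reply, which bets in every state that is not mentioned. Recall that betting leads from state $1$ to state $k$ in $k-1$ stages with probability $1/z_k$.

\medskip
\noindent\textbf{Case 1: some $K_k\le1/3$.} Player~1 settles at $k$. Then
\[
\ga_n\ge\frac\rho n\sum_{0\le m<n-L}\Big(1-\frac{\rho-1}{3n}\Big)^m=3+o(1).
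\]

\noindent\textbf{Case 2: some $K_k\ge12$.} Player~1 waits at $k$, and pays at $k+1$ if $k+1<L$. Counting only the plays in which the wait lasts at most $n/2$ stages,
\[
\ga_n\ge\rho\Big(\frac12-\frac Ln\Big)\Big(1-\Big(1-\frac{12}{(\rho-1)n}\Big)^{\lfloor n/2\rfloor}\Big)=3+o(1).
\]

\noindent\textbf{Case 3: all $K_k$ lie in $[\frac13,12]$.} Choose $k_1<\dots<k_N<k^*$ such that the corresponding $K_k$ lie in $[K,(1+\ep)K]$. Player~1 uses the first $N$ of these states as a clock. With $b:=N/(1-2\ep)$, he bets at each $k_i$ with probability $b/n$ and waits otherwise. He settles at $k^*$.

The probability that the state $k_i$ is left upwards is
\[
\frac{b/\rho+(1-b/n)K_{k_i}/(\rho-1)}{b+(1-b/n)K_{k_i}/(\rho-1)}\ \ge\ \frac1\rho\Big(1+\frac Kb+o(1)\Big).
\]
Given that all exits are upwards, the sojourns in $k_1,\dots,k_N$ are independent and geometric, with parameters at least $b/n$. Their sum has mean at most $(1-2\ep)n$ and variance at most $n^2/N$. By Chebyshev's inequality, $k^*$ is reached by stage $(1-\ep)n+L$ with probability at least
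\[
\frac1{z_{k^*}}\Big[\Big(1+\frac Kb\Big)^N\Big(1-\frac1{N\ep^2}\Big)+o(1)\Big].
\]
Given this event, settling contributes to $\ga_n$ at least
\[
\frac{\rho z_{k^*}}n\sum_{0\le m<\ep n-L}\Big(1-\frac{(\rho-1)(1+\ep)K}n\Big)^m=z_{k^*}\Big[\frac1{(1+\ep)K}+o(1)\Big].
\]
The minimum of $(1+K/b)^N/K$ over $K>0$ is attained at $K=b/(N-1)$, and equals $(1-2\ep)(N/(N-1))^{N-1}$. So $\ga_n$ is at least the left side of \eqref{choice}, up to $o(1)$.

\medskip
In all three cases $\ga_n\ge c$, if $\rho$ is fixed large enough and $n$ is large. \qed

\subsection{The constants: proof of Theorem~\ref{const}}
The first lemma is the analogue for \eqref{w} of the identity of Brunet and Derrida~\cite[(32)]{BD}. The second uses the classical sign-change argument of~\cite{KPP}.

\begin{lemma}\label{gf}
For $0<\theta<\e$, one has $\sum_{j\ge1}\theta^{j-1}\e^{-\theta T_j}=1$. Moreover, \eqref{rec} holds.
\end{lemma}

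\begin{proof}
Let $r_j:=\theta^{j+1}\int_0^\infty\e^{-\theta t}w_j(t)\,dt$, so that $r_0=1$ and $0\le r_j\le\theta^j$. For $j\ge1$ we have $w_j(0)=0$ and $w_j'=w_{j-1}-\mathbf1_{\{t>T_j\}}$ a.e. An integration by parts gives $r_j=r_{j-1}-\theta^{j-1}\e^{-\theta T_j}$. This proves the identity for $\theta<1$.

As $T_j\ge j/\e$, the series is analytic on $\{\theta\in\mathbb C:\Re\theta>0,\ |\theta|\e^{-\Re\theta/\e}<1\}$. This open set contains $(0,\e)$, so the identity extends to that interval. As $T_j\le j$, the series is also analytic near $0$. Its coefficient of $\theta^L$ must vanish, which is \eqref{rec}.
\end{proof}

\begin{lemma}\label{inc}
$T_{j+1}-T_j\ge1/\e$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Extend all the functions by $0$ to $t<0$. Fix $j$, put $c:=T_{j+1}-T_j$, and define
\[
d_i(t):=w_{i+1}(t+c)-w_i(t),\qquad D_i(t):=W_{i+1}(t+c)-W_i(t)=\int_{-\infty}^td_{i-1}.
\]
Say that a function has type $(+,-)$ if it is nonnegative before some point of $[-\infty,\infty]$ and nonpositive after it. The function $d_0$ has this type. If $d_{i-1}$ has it, then $D_i$ starts from $0$, is nondecreasing and then nonincreasing. So $D_i$ has type $(+,-)$, and so does $d_i$, because $\min\{1,\cdot\}$ is nondecreasing.

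In particular, $D_j$ starts from $0$ and is unimodal. As $D_j(T_j)=0$, we get $D_j\ge0$ on $(-\infty,T_j]$. Hence $d_j\ge0$ there, while $d_j=0$ on $[T_j,\infty)$. By induction, $d_i\ge0$ for all $i\ge j$, so $T_{i+1}\le T_i+c$ for all $i\ge j$. Since $T_i\ge i/\e$, this forces $c\ge1/\e$.
\end{proof}

We now examine the identity near $\theta=\e$. In~\cite{BD} the corresponding singularities are matched starting from an assumed expansion. Lemma~\ref{inc} lets us use a Tauberian theorem instead.

Put $\delta_j:=\e T_j-j$ and $a_j:=\e^{-\delta_j}$. The sequence $(a_j)$ lies in $(0,1)$, and it is nonincreasing by Lemma~\ref{inc}. For $0<\ep<1$, let $\zeta:=(1-\ep)\e^{\ep}$, so that $1-\zeta\sim\ep^2/2$ as $\ep\to0$. At $\theta=\e(1-\ep)$, Lemma~\ref{gf} reads
\[
\sum_{j\ge1}\zeta^ja_j^{1-\ep}=\e(1-\ep).
\]
Hence $\Sigma:=\sum_ja_j\le\e$, and
\begin{equation}\label{tau}
\sum_{j\ge1}(1-\zeta^j)a_j=\Sigma-\e+\e\ep+R(\ep),\qquad R(\ep):=\sum_{j\ge1}\zeta^j\big(a_j^{1-\ep}-a_j\big).
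\end{equation}
For $\ep\le1/32$, we have
\begin{equation}\label{dom}
0\le a_j^{1-\ep}-a_j\le\ep\,\delta_ja_j^{1-\ep}\le32\,\ep\,a_j^{15/16}.
\end{equation}
H\"older's inequality gives $R(\ep)\le32\,\ep\,\Sigma^{15/16}(1-\zeta)^{-1/16}=O(\ep^{7/8})$. Letting $\ep\to0$ in \eqref{tau}, we find $\Sigma=\e$. The left side of \eqref{tau} is therefore $O((1-\zeta)^{7/16})$. With $\zeta=1-1/L$, this gives
\[
L\,a_{2L}\le\sum_{j>L}a_j=O(L^{-7/16}).
\]
So $a_j=O(j^{-23/16})$, and $\sum_ja_j^{15/16}<\infty$. By \eqref{dom} and dominated convergence, $R(\ep)/\ep\to\sum_j\delta_ja_j<\infty$. Put $C:=\e+\sum_j\delta_ja_j$. Dividing \eqref{tau} by $1-\zeta$, we obtain
\[
\sum_{L\ge0}\zeta^L\sum_{j>L}a_j\ \sim\ \frac{\sqrt2\,C}{\sqrt{1-\zeta}}\qquad(\zeta\to1).
\]
If a power series with nonnegative monotone coefficients is equivalent to $(1-\zeta)^{-1/2}$, its $L$-th coefficient is equivalent to $(\pi L)^{-1/2}$ \cite[XIII.5, Theorem~5]{Fe}. Thus $\sum_{j>L}a_j\sim C\sqrt{2/(\pi L)}$. By monotonicity, $a_L$ lies between the averages of $(a_j)$ over $[L,(1+\ep)L]$ and over $[(1-\ep)L,L]$. Letting $L\to\infty$ and then $\ep\to0$ gives
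\[
a_L\sim\frac{C}{\sqrt{2\pi}}\,L^{-3/2}.
\]
Taking logarithms completes the proof. \qed

\begin{remark}\label{secr}\upshape
On a logarithmic scale, the limiting secretary problem with $j$ choices asks one to select the last point of a unit Poisson process in $j$ attempts. Let $V_j(t)$ be the optimal probability of success when time $t$ remains. Then $V_0=0$, $V_j(0)=0$ and
\[
V_j'=\max\{V_j,\ \e^{-t}+V_{j-1}\}-V_j .
\]
The functions $H_j:=\e^t(V_j-V_{j-1})$, with $H_0:=1$, satisfy $H_j'=(H_j-1)^++\min\{1,H_{j-1}\}$. Hence $\min\{1,H_j\}=w_j$. It is optimal to select a point when $H_j\le1$, that is, when $t\le T_j$. This identifies the numbers $\e^{-T_j}$ with the thresholds of~\cite{GM,MA}.
\end{remark}

\subsection{Illustration}
The first constants of Theorem~\ref{main} are as follows.
\begin{center}
\begin{tabular}{lcccc}
$L$ & $1$ & $2$ & $3$ & $4$\\\hline
any opponent: $1/T_L$ & $1$ & $2/3\approx0.667$ & $24/47\approx0.511$ & $1152/2761\approx0.417$\\
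stationary opponent: $1/S_L$ & $1$ & $0.707$ & $0.550$ & $0.452$
\end{tabular}
\end{center}
For $L=2$, the ladder is an absorbing game with value $1$. Let player~1 choose $\kappa_1=K/n$, and let $n\to\infty$ and then $\rho\to\infty$. Settling yields $1/K$, and waiting yields $K/2$. The two are equal at $K=\sqrt2=S_2$.

If $K\ge1$, an opponent with a clock has a better option than waiting throughout. He pays until the fraction $1/K$ of the stages remains, and waits from then on. This yields $1-1/(2K)$, which equals $1/K$ at $K=3/2=T_2$. A single non-absorbing state is therefore enough for every stationary strategy to lose nearly one third of the value.

\end{document}
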